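# A limit law for the fused lasso with a random design and exponentially many features

Claude

*Autonomous unpublished manuscript*

**Summary.** The limiting distribution of the fused lasso regression estimate is known when the number of features $p$ is fixed. We find it when $p\to\infty$, allowing $p$ to be exponentially large in the sample size $N$. The design is random, sub-Gaussian and short range dependent, and the errors have finite variance and (for the largest $p$) an almost everywhere continuous density. The coefficients form relatively few blocks, of comparable length $n$, with detectable jumps $\delta_k$. With suitably scaled penalties, the error profile on each block converges to the shifted or soft thresholded slope of a Brownian taut string. The dimension enters through $\kappa=\lim N^{-1}\sum_k\log\{n\min(1,N\delta_k^2)\}$. The limit holds for every $\kappa<1$, with the noise variance and both penalties inflated by $1/(1-\kappa)$, and it can fail at $\kappa=1$.

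*Keywords*: Brownian motion; Degrees of freedom; Fused lasso; High dimensional regression; Limiting distribution; Taut string

## 1. Introduction

Suppose that an outcome is recorded on $N$ cases, together with $p$ features that come in a natural order. Mass spectra are a typical example, with tens of thousands of sites and a few hundred patients. The fused lasso of Tibshirani *et al.* (2005) was designed for such data. Their theorem 1 gives its limiting distribution, but only for fixed $p$. They described this restriction as unrealistic and left open the case $p=p_N\to\infty$.

We treat that case for short range dependent random designs and coefficient vectors made of long blocks. Two new things happen. The limit is a random function on each block. Also, the fit uses up degrees of freedom near every true jump, and when their total is proportional to $N$ the limit changes, even far from the jumps. With a fixed number $K$ of jumps of fixed size, the theorem covers all $p\to\infty$ with $\lim K\log(p)/N<1$, and the endpoint 1 cannot be included.

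Section 2 gives the model, earlier work and our conditions. Section 3 constructs the limit. Section 4 states the theorem and derives it from an invariance principle, which is proved in Sections 5–8. Section 9 discusses the limitations.

## 2. Fusion with many features

The model is

$$y=X\beta+\varepsilon, \tag{1}$$

with $X$ an $N\times p$ matrix. Write $\Delta\beta_j=\beta_{j+1}-\beta_j$. The fused lasso estimate $\hat\beta$ is any measurable choice of minimizer of

$$\|y-X\beta\|^2+\lambda_N^{(1)}\sum_{j=1}^p|\beta_j|+\lambda_N^{(2)}\sum_{j=1}^{p-1}|\Delta\beta_j|. \tag{2}$$

Following Knight and Fu (2000), Tibshirani *et al.* (2005) showed for fixed $p$ that $\sqrt N(\hat\beta-\beta)$ converges to the minimizer of a penalized random quadratic. Hejný *et al.* (2024) added convergence of the fitted pattern, again for fixed $p$. For $p\gg N$, Genzel *et al.* (2020) and Wang *et al.* (2021) gave recovery guarantees and error bounds for total variation methods, but no limit law.

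The closest limit theorem is that of Ghoshal *et al.* (2026); see also Ota *et al.* (2027). They took $X=I$, $\lambda_N^{(1)}=0$ and finitely many fixed jumps, and found the limit at one point inside a block. Their Brownian functional describes, up to scaling, the one-point marginals of our limit when there is no lasso penalty. With $X=I$ the noise in the optimality conditions is a given random walk. In regression with $p>N$ it depends on the whole fit, and this dependence is the main difficulty here.

Two general theories address that dependence. Bellec and Kuchibhotla (2019) expanded convex penalized estimates, with a remainder bound that is at best the square of the estimation rate. For a squared rate $D/N$, this bound is negligible on the scale $N^{-1/2}$ only if $D=o(\sqrt N)$. Bellec and Zhang (2023) proved normality of single debiased contrasts for Gaussian data with $p/N$ bounded. For $p>N$ they required a strongly convex penalty, the lasso or the group lasso. Inflation of the noise is familiar from the lasso with $p\asymp N$ (Bayati and Montanari, 2012; Miolane and Montanari, 2021). We need a functional limit, for $D$ of order $N$, without strong convexity or Gaussian data.

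Let $\beta$ be constant on the blocks $(\tau_k,\tau_{k+1}]$, where $0=\tau_0<\dots<\tau_{K+1}=p$. Put $n_k=\tau_{k+1}-\tau_k$ and $n=p/(K+1)$. The jumps are $\delta_k=\Delta\beta_{\tau_k}\ne0$, with signs $s_k$, and $s_0=s_{K+1}=0$. Define

$$m_k=n\min(1,N\delta_k^2),\qquad D=\sum_{k=1}^K\log m_k. \tag{3}$$

All these quantities may depend on $N$. We assume the following as $N\to\infty$.

(A) The errors are independent of $X$ and are independent draws from a fixed law with mean 0 and variance $\sigma^2\in(0,\infty)$. Either this law has a density that is continuous almost everywhere, or $K\log p=o(\sqrt N)$.

(B) $X=\Xi A$, where the entries of the $N\times p$ matrix $\Xi$ are independent draws from a fixed sub-Gaussian law with mean 0 and variance 1. Here $A_{ij}=a_{j-i}$ for a fixed sequence with $\sum_l|l a_l|<\infty$ and $\omega=\sum_la_l\neq0$, and $\|Av\|\ge c\|v\|$ for all $v$ and a fixed $c>0$.

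(C) $n_k\asymp n$ uniformly in $k$, $\min_km_k\to\infty$, $1\le K\le p^{1/12}$ and $K\log(K\log p)=o(N)$.

(D) $\lambda_N^{(1)}=O\{\sqrt{N/n}\}$ and $\lambda_N^{(2)}\asymp\sqrt{Nn}$.

(E) $D/N\to\kappa<1$. We write $\gamma=1-\kappa$.

Condition (B) covers independent features and causal invertible autoregressive moving average features started at 0.

## 3. Taut strings and soft thresholding

Let $W$ be continuous on $[0,1]$, and let $h>0$ and $z_-,z_+\in[-1,1]$. The *string* for $(W,h,z_-,z_+)$ is a continuous function $F$ such that

(a) $|F-W|\le h$, $F(0)=W(0)+hz_-$ and $F(1)=W(1)+hz_+$, and

(b) $F$ is convex on every interval where $F>W-h$, and concave on every interval where $F<W+h$.

This description of total variation fits is classical (Mammen and van de Geer, 1997; Davies and Kovac, 2001). We record the facts that we need.

**Lemma 1.** The string exists, is unique and is absolutely continuous. If the data $(W,h,z_-,z_+)$ of strings $F_m$ converge uniformly to those of $F$, then $F_m'\to F'$ in $L^1$, and also at every $t\in(0,1)$ with $|F(t)-W(t)|<h$. If $W$ is a Brownian motion, any given $t\in(0,1)$ has this property almost surely.

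*Proof.* For two strings $F$ and $\bar F$, let $\eta$ be the largest of $\|W-\bar W\|_\infty+|h-\bar h|$ and the values of $|F-\bar F|$ at 0 and 1. Suppose that $\max(F-\bar F)>\eta$. Near the leftmost maximizer, $F>W-h$ and $\bar F<\bar W+\bar h$. So $F-\bar F$ is convex there, and hence constant, which is a contradiction. By symmetry $\|F-\bar F\|_\infty\le\eta$. This gives uniqueness and uniform convergence.

If $W$ is linear between the points $j/m$, with increments $W_1,\dots,W_m$, minimize

$$\sum_j\{f_j^2/(2m)-f_jW_j\}+h\Big(\sum_j|\Delta f_j|+z_-f_1-z_+f_m\Big).$$

The optimality conditions are $f_j/m=W_j+h(z_j-z_{j-1})$, with $z_0=z_-$, $z_m=z_+$ and the other $z_j$ subgradients of $|\cdot|$ at $\Delta f_j$. So interpolating $W(j/m)+hz_j$ gives a string with slopes $f_j$. Properties (a) and (b) survive uniform limits, which gives existence in general.

Cover $[0,1]$ by finitely many closed intervals, on each of which $F$ and eventually the $F_m$ are all convex or all concave. On such an interval the derivatives converge almost everywhere. The total variations also converge, because they are determined by the end values and the extremum. Scheffé's lemma gives $L^1$-convergence. Where $|F-W|<h$, the functions are eventually linear on a common neighbourhood.

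Finally, if $F(t)=W(t)+h$, local convexity gives $W(t')-W(t)\ge-C|t'-t|$ near $t$. For Brownian motion this has probability 0. The lower boundary is symmetric. $\square$

Write $\operatorname{soft}(x,\lambda)=\operatorname{sgn}(x)(|x|-\lambda)_+$. Take $\lambda_1\ge0$, $\lambda_2>0$ and $s,s_-,s_+\in\{-1,0,1\}$. Let $W$ be a Brownian motion with variance $\gamma\sigma^2\omega^2$ per unit time, and let $F$ be the string for $(W,\lambda_2/2,s_-,s_+)$. Our limit is

$$u_\infty=\frac1{\gamma\omega^2}\begin{cases}F'-s\lambda_1/2,&s\ne0,\\ \operatorname{soft}(F',\lambda_1/2),&s=0.\end{cases} \tag{4}$$

Formally, equation (4) solves the optimality conditions for

$$V(u)=-2\int u\,dW+\gamma\omega^2\int u^2+\lambda_1\int\{su+|u|I(s=0)\}+\lambda_2\{\mathrm{TV}(u)+s_-u(0)-s_+u(1)\}, \tag{5}$$

where TV is total variation. With $\gamma=1$, this is the continuum version of the fixed $p$ criterion. We use expression (5) only for interpretation.

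## 4. Asymptotic properties

The error profile on block $k$ is

$$u_{N,k}(t)=\sqrt{Nn_k}\,(\hat\beta-\beta)_{\tau_k+\lceil n_kt\rceil},\qquad0<t\le1.$$

Say that a sequence of blocks $k=k(N)$ has *type* $(\lambda_1,\lambda_2,s,s_-,s_+)$ if

(a) $\lambda_N^{(1)}\sqrt{n_k/N}\to\lambda_1$ and $\lambda_N^{(2)}/\sqrt{Nn_k}\to\lambda_2$,

(b) $s_k=s_-$, $s_{k+1}=s_+$ and $\operatorname{sgn}(\beta_{\tau_k+1})=s$, and

(c) $\sqrt{Nn}\,|\beta_{\tau_k+1}|\to\infty$ if $s\neq0$.

**Theorem 1.** Assume conditions (A)–(E). Take a fixed number of distinct blocks, each with a type. Their profiles $u_{N,k}$ converge jointly in distribution to independent processes of the form (4). The convergence holds in $L^1[0,1]$ and for the finite dimensional distributions on $(0,1)$.

Replacing $X$ by $X/\omega$, and rescaling $\beta$ and the penalties, changes $D$ by $O(K)=o(N)$. So we take $\omega=1$ in all proofs. Put $\tilde X=X/\sqrt N$, $b=\sqrt N\beta$, $d_k=\sqrt N|\delta_k|$ and $\mu_l=\lambda_N^{(l)}/(2\sqrt N)$. Then $\mu_1=O(n^{-1/2})$ and $\mu_2\asymp\sqrt n$, and $\hat u=\sqrt N(\hat\beta-\beta)$ minimizes

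$$V_N(u)=\tfrac12\|\varepsilon-\tilde Xu\|^2+P(u), \tag{6}$$

where

$$P(u)=\mu_1(\|b+u\|_1-\|b\|_1)+\mu_2(\|\Delta(b+u)\|_1-\|\Delta b\|_1).$$

Let $r=\varepsilon-\tilde X\hat u$ be the residual vector, and define the *adjusted scores* $\zeta=\tilde X^{\mathrm T}r+\gamma\hat u$. Let $W_{N,k}$ interpolate linearly the values $W_{N,k}(j/n_k)=n_k^{-1/2}\sum_{i=1}^j\zeta_{\tau_k+i}$.

**Proposition 1.** Under conditions (A)–(E), for any fixed number of distinct blocks, the $W_{N,k}$ converge jointly in distribution in $C[0,1]$ to independent Brownian motions with variance $\gamma\sigma^2$.

*Proof of theorem 1.* Put $\hat b=b+\hat u$. The optimality conditions are

$$(\tilde X^{\mathrm T}r)_j=\mu_1q_j+\mu_2(z_{j-1}-z_j), \tag{7}$$

where $q_j$ and $z_j$ are subgradients of $|\cdot|$ at $\hat b_j$ and $\Delta\hat b_j$, and $z_0=z_p=0$. Summing over $J=(i,j]$ gives

$$\mu_2(z_j-z_i)=\sum_{l\in J}(\mu_1q_l-\zeta_l+\gamma\hat u_l). \tag{8}$$

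We first show that $z_{\tau_k}-s_k\to0$ in probability. Ghoshal *et al.* (2026) made the corresponding reduction for $X=I$. Take $1\le k\le K$, suppose that $s_k=1$, and put $\tau=\tau_k$ and $\ell=\lceil nm_k^{-1/4}\rceil$. Then $\ell=o(n)$ and $\ell d_k/\sqrt n\to\infty$.

By equation (8) and proposition 1, sums of $\hat u$ over intervals in the two adjacent blocks are uniformly $O_p(\sqrt n)$. Let $\bar b=(b_\tau+b_{\tau+1})/2$. With probability tending to 1, therefore, $\hat b>\bar b$ somewhere in $(\tau,\tau+\ell]$ and $\hat b<\bar b$ somewhere in $(\tau-\ell,\tau]$.

If $\hat b_{\tau+1}\le\bar b$, let $j+1$ be the first index after $\tau$ with $\hat b_{j+1}>\bar b$. Then $z_j=1$ and $\hat u<0$ on $(\tau,j]$. By equation (8) and the asymptotic equicontinuity in proposition 1,

$$0\le\mu_2(1-z_\tau)\le\mu_1\ell+\Big|\sum_{\tau<l\le j}\zeta_l\Big|=o_p(\sqrt n).$$

The case $\hat b_\tau\ge\bar b$ is symmetric. In the remaining case $\hat b_\tau<\bar b<\hat b_{\tau+1}$, so $z_\tau=1$.

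Now let $F_N$ be the string for $(W_{N,k},\mu_2/\sqrt{n_k},z_{\tau_k},z_{\tau_{k+1}})$. On block $k$, substitute $\tilde X^{\mathrm T}r=\zeta-\gamma\hat u$ in equation (7), holding $\zeta$ and the two end values of $z$ fixed. This gives the optimality conditions of a strictly convex problem. With $x_N=\gamma\sqrt{n_k}\,b_{\tau_k+1}$, its solution is

$$\gamma u_{N,k}=\operatorname{soft}(x_N+F_N',\ \mu_1\sqrt{n_k})-x_N.$$

Indeed, soft thresholding is monotone, so the subgradients of the differences of the string's slopes remain valid after thresholding (Friedman *et al.*, 2007). We have $\mu_1\sqrt{n_k}\to\lambda_1/2$ and $\mu_2/\sqrt{n_k}\to\lambda_2/2$. Also $x_N=0$ if $s=0$, and $sx_N\to\infty$ otherwise. Proposition 1, lemma 1 and Skorokhod's representation complete the proof. $\square$

As an example, consider the average error over a non-zero block.

**Corollary 1.** In theorem 1, if $s\ne0$ then

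$$\int_0^1u_{N,k}\ \xrightarrow[\mathrm d]{}\ \mathcal N\left(\frac{\lambda_2(s_+-s_-)-\lambda_1s}{2(1-\kappa)\omega^2},\ \frac{\sigma^2}{(1-\kappa)\omega^2}\right).$$

So the uncorrected limit, with $\gamma=1$, holds on such a block if and only if $\kappa=0$. Moreover, there is a sequence satisfying conditions (A)–(D), with $D/N\to1$, for which $|\int u_{N,0}|\to\infty$ in probability.

*Proof.* For the first part, integrate equation (4). For the last, take Gaussian errors, $A=I$, $\lambda_N^{(1)}=0$ and $\lambda_N^{(2)}=\sqrt{Nn}$. Use two blocks with values 1 and 2 and length $n=\lceil\exp\{(1-1/m)N\}\rceil$. For fixed $m\ge2$ the limiting variance is $m\sigma^2$, so $\Pr(|\int u_{N,0}|\le m^{1/4})\le Cm^{-1/4}$ for all large $N$. Let $m=m(N)\to\infty$ sufficiently slowly. $\square$

## 5. Degrees of freedom used by the jumps

### 5.1. Tools and notation

Below, $g$ and $g'$ are independent standard normal vectors, and $\operatorname{gw}(S)=E\sup_{v\in S}|g^{\mathrm T}v|$. We write $u_J$ for $u$ with the co-ordinates outside $J$ set to 0, and $1_J$ for the indicator vector of $J$. We use five known results.

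(T1) Let $M$ have $N$ rows and independent, uniformly sub-Gaussian entries with mean 0 and variance 1. Then

$$E\sup_{v\in S}\big|\|Mv\|-\sqrt N\|v\|\big|\le C\operatorname{gw}(S),\qquad E\sup_{v\in S}|y^{\mathrm T}Mv|\le C\|y\|\operatorname{gw}(S)$$

for fixed $y$. Also, a linear map multiplies gw by at most its operator norm (Vershynin (2018), theorem 9.1.1, corollary 8.6.3 and theorem 7.2.11).

(T2) Let $M$ have independent standard normal entries, and let $\psi$ be continuous on a product of compact sets. Put

$$\Phi_1=\min_u\max_v\{v^{\mathrm T}Mu_J+\psi(u,v)\},\qquad\Phi_2=\min_u\max_v\{\|u_J\|v^{\mathrm T}g'-\|v\|g^{\mathrm T}u_J+\psi(u,v)\}.$$

Then $\Pr(\Phi_1<x)\le2\Pr(\Phi_2\le x)$. If the sets are convex and $\psi$ is convex–concave, then also $\Pr(\Phi_1>x)\le2\Pr(\Phi_2\ge x)$ (Gordon, 1988; Thrampoulidis *et al.*, 2015; Miolane and Montanari, 2021).

(T3) Up to $p$ independent copies of an entry of $\Xi$ can be coupled with independent standard normal variables so that the largest difference between partial sums exceeds $C\log p+x$ with probability at most $Ce^{-cx}$ (Komlós *et al.*, 1976).

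(T4) Let $q\ge2$. For locally Lipschitz functions of $g$, respectively scalar and vector valued,

$$E|f-Ef|^q\le C_qE\|\nabla f\|^q,\qquad E|g^{\mathrm T}f-\operatorname{div}f|^q\le C_qE(\|f\|^q+\|\nabla f\|_{\mathrm F}^q).$$

Here $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $C_q$ does not depend on the dimension (Pisier (1986); Nualart (2006), proposition 1.5.4). A 1-Lipschitz function of $g$ has variance at most 1.

(T5) Let $S_j=g_1+\dots+g_j$. The $j$th slope of the greatest convex minorant of $S_0,\dots,S_m$ has the law of the $j$th smallest of $S_1/1,\dots,S_m/m$ (Soloff *et al.*, 2019).

Set

$$H=K\log p,\quad L=\lceil H^7\rceil,\quad\Lambda=(\min_k\log m_k)^{1/2},\quad\nu=\lfloor n/\Lambda\rfloor,\quad\bar D=D+K\log H.$$

Conditions (C) and (E) give

$$H^{10}=o(n),\quad L=o(\nu),\quad K\log L=o(N),\quad K\Lambda=o(D),\quad\bar D=O(H),\quad\bar D/N\to\kappa. \tag{9}$$

The *layer* at jump $k$ is $(\tau_k-L,\tau_k+L]$. Let $\mathcal I$ be the union of the layers, and let $\mathcal O$ be the set of remaining *outer* indices. Call difference $j$ *near* jump $k$ if $|j-\tau_k|<L+\nu$, and *far* if it is near no jump. Define the convex function

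$$Q(u)=\sqrt n\Big[\sum_k\sum_{j\text{ near }k}\{s_k\Delta(b+u)_j\}_-+\sum_{j\text{ far}}|\Delta u_j|\Big],$$

where $x_-=\max(-x,0)$. Then

$$P(u)\ge cQ(u)-C\sqrt{K\Lambda}\,\|u\|. \tag{10}$$

To see this, take $z_j=s_k\{1-|j-\tau_k|/(L+\nu)\}$ near jump $k$ and $z_j=0$ elsewhere. We have

$$|\Delta(b+u)_j|-|\Delta b_j|=\{|\Delta(b+u)_j|-z_j\Delta(b+u)_j\}+z_j\Delta u_j.$$

The terms in braces sum to at least $Q(u)/\sqrt n$. Summation by parts gives $|\sum z_j\Delta u_j|\le\sqrt{2K/\nu}\,\|u\|$. The lasso term is at most $\mu_1\sqrt p\|u\|\le C\sqrt K\|u\|$ in absolute value. This proves inequality (10).

For fixed $R\ge1$ we work on the compact convex set

$$\mathcal T=\{u:\ \|Au\|\le R\sqrt{\bar D},\ Q(u)\le R^2\bar D\}.$$

On this set $P\ge cQ-o(\bar D)$. Order symbols refer to fixed $R$, whereas $c$ and $C$ do not depend on $R$.

### 5.2. Gaussian widths

Let $f_1,\dots,f_m$ be the slopes in result (T5), clipped to $[-d,0]$. If $m\min(1,d^2)\ge1$, then

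$$E\sum_{j=1}^mf_j^2=\sum_{i=1}^mE\min\{(g_1)_-^2/i,\ d^2\}=\tfrac12\log\{m\min(1,d^2)\}+O(1). \tag{11}$$

Indeed, the terms with $i\le d^{-2}$ sum to at most 1, and the others equal $1/(2i)+O(i^{-2}d^{-2})$. Each jump has two sides, which explains definition (3).

**Lemma 2.** There is a 1-Lipschitz function $\Theta\ge0$ of $g$, with $E\Theta^2\le\{1+o(1)\}D$, such that

$$g^{\mathrm T}u_{\mathcal O}\le\Theta\|u_{\mathcal O}\|+\Lambda^{-1/4}Q(u)+K\Lambda\qquad\text{for all }u. \tag{12}$$

Moreover $\operatorname{gw}\{u_{\mathcal I}:u\in\mathcal T\}=o(\sqrt{N\bar D})$, and $\operatorname{gw}(\mathcal T)\le CR\bar D$ for large $N$.

Related width bounds for total variation denoising appear in Guntuboyina *et al.* (2020). Here we need the leading constant.

*Proof.* Cut the indices midway between successive jumps, and let $Q_k$ be the part of $Q$ inside segment $k$. Fix $k$, suppose that $s_k=1$ and write $d=d_k$. Label the outer indices of the segment $1,\dots,m$ to the right of the layer and $-1,-2,\dots$ to the left. We construct a vector $f$ on these indices.

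On the right, let $S_j=g_1+\dots+g_j$, and for $0\le j\le\nu$ put

$$F_j=\max_{-d\le a\le0}\Big\{aj+\min_{0\le i\le\nu}(S_i-ai)\Big\},\qquad z_j=S_j-F_j.$$

The increments $f_j=F_j-F_{j-1}$ are the clipped slopes in equation (11), and $0\le z_j\le S_j-\min_{i\le\nu}S_i$. Also $z_0=-\min_i(S_i+di)$, so $\Pr(dz_0>x)\le e^{-2x}$ by the exponential martingale inequality. Make the same construction on the left, after reversing the order and the signs. Let $z^*$ be the larger of the two values of $z_0$. Add a constant to the $z_j$ on the other side so that both sides start at $z^*$.

Divide $(\nu,m]$ into $O(\Lambda)$ intervals with lengths between $\nu$ and $2\nu$. Continue the recursion $z_j=z_{j-1}+g_j-f_j$, choosing $f$ constant on each interval so that $z$ vanishes at its right end. Do the same on the left. Since $Ez_\nu^2=O(\nu)$, each interval adds $O(1)$ to $E\|f\|^2$. Hence

$$E\|f\|^2\le\log m_k+C\Lambda,\qquad\max_j|z_j|=O_p(\sqrt{\nu\log\Lambda}).$$

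Summation by parts gives

$$\sum_{j=1}^m(g_j-f_j)u_j=-z^*u_1-\sum_{j=1}^{m-1}z_j\Delta u_j,$$

and $z_j\ge0$ at the near differences. The boundary terms from the two sides add to $-z^*(u_1-u_{-1})$. This is at most $z^*d+z^*\sum\{\Delta(b+u)_j\}_-$, with the sum running across the layer. So, with probability tending to 1 uniformly in $k$, the vector $g-f$ belongs to the closed convex set

$$\{v:\ v^{\mathrm T}u\le\Lambda^{-1/4}Q_k(u)+\Lambda\ \text{ for all }u\},$$

where $g$ and $v$ are restricted to the outer indices of the segment.

Let $\Theta_k$ be the distance from $g$ to this set. It has variance at most 1, and $\Theta_k\le\|f\|$ with probability $1-o(1)$. Therefore $\{1-o(1)\}E\Theta_k\le(E\|f\|^2)^{1/2}+1$, and $E\Theta_k^2\le\{1+o(1)\}\log m_k$ uniformly in $k$. Taking $\Theta^2=\sum_k\Theta_k^2$ proves inequality (12).

On each of the $2K$ half-layers, use the same summation by parts with unclipped slopes. Their expected sum of squares is $\sum_{i\le L}1/i$, by result (T5). Here $z$ vanishes at both ends and is bounded by the range of the walk. Thus

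$$E\sup_{u\in\mathcal T}g^{\mathrm T}u_{\mathcal I}\le CR\sqrt{\bar DK\log H}+CR^2\bar D\sqrt{L\log(p)/n}.$$

For a set containing 0, gw is at most twice the expected one-sided supremum. The remaining claims follow from expressions (9) and (12). $\square$

## 6. Reduction to a Gaussian design

We replace the design by a Gaussian design outside the layers. Write $\tilde\Xi=\Xi/\sqrt N$. Apply result (T3), independently in each row, to the outer columns of $\Xi$. After scaling, this gives a matrix $G$ with independent $\mathcal N(0,1/N)$ entries in the outer columns and 0s elsewhere. It is independent of $\varepsilon$ and of the columns of $\Xi$ in $\mathcal I$. Define

$$v(u)=(Au_{\mathcal I})_{\mathcal I}+u_{\mathcal O},\qquad X^*u=\tilde\Xi(Au_{\mathcal I})_{\mathcal I}+Gu.$$

From now on $y$ denotes a generic $N$-vector.

**Lemma 3.** Let $y$ be independent of $(\Xi,G)$, with $\|y\|=O_p(\sqrt N)$. Uniformly over $u\in\mathcal T$, and over intervals $J$ contained in a block,

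$$\|Au-v(u)\|+\|(\tilde X-X^*)u\|+|y^{\mathrm T}(\tilde X-X^*)u|=o_p(\bar D^{-1/2}), \tag{13}$$

$$\|(\tilde X-G)1_J\|+|y^{\mathrm T}(\tilde X-G)1_J|=O_p(H^4). \tag{14}$$

*Proof.* Let $x$ range over the columns of $\tilde\Xi$ and the vectors $(\tilde\Xi-G)1_{\mathcal O\cap[1,j]}$. Each $\sqrt Nx$ has independent centred entries with subexponential norm $O(\log p)$. In each row, the maximum over $x$ has second moment $O(\log^2p)$. Bernstein's inequality and a union bound therefore give

$$\max_x(\|x\|+|y^{\mathrm T}x|)=O_p(\log^2p). \tag{15}$$

Remove from each block the $\lfloor L/2\rfloor$ indices next to each jump. Each removed stretch, and the middle third of the block, contains an index with $|u_j|\le C\|u\|/\sqrt L$. Between these indices, the variation of $u$ against the direction of the jump is at most $Q(u)/\sqrt n$. So is the variation over all far differences. On what remains of the block, the supremum of $|u|$ and the total variation of $u$ are consequently at most

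$$C\{\|u\|/\sqrt L+Q(u)/\sqrt n\}=O(\sqrt{\bar D/L}).$$

Put $\eta_N=K\sqrt{\bar D/L}$. The total variation of $u_{\mathcal O}$, extended by 0s, is $O(\eta_N)$. Since $\sum a_l=1$ and $\sum|la_l|<\infty$, it follows that $\|(A-I)u_{\mathcal O}\|_1=O(\eta_N)$. Next,

$$\|(Au_{\mathcal I})_{\mathcal O}\|_1\le\sum_{j\in\mathcal I}|u_j|\sum_{|l|\ge\operatorname{dist}(j,\mathcal O)}|a_l|=O(\eta_N).$$

Here the removed indices contribute at most $C\sqrt{KL}\|u\|/L$, and the supremum bound handles the others. Adding the two bounds gives $\|Au-v(u)\|_1=O(\eta_N)$.

Now $(\tilde X-X^*)u=\tilde\Xi\{Au-v(u)\}+(\tilde\Xi-G)u_{\mathcal O}$. After summation by parts, this is a combination of the vectors $x$ whose coefficients have absolute sum $O(\eta_N)$. Since $\eta_N\sqrt{\bar D}\log^2p=O(H^{-1/2})$, equation (15) gives equation (13).

Finally,

$$(\tilde X-G)1_J=\tilde\Xi(A-I)1_J+(\tilde\Xi-G)1_{J\cap\mathcal O}+\tilde\Xi1_{J\cap\mathcal I}.$$

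The first two terms contribute $O_p(\log^2p)$, by equation (15). The third contributes $O_p(\sqrt{L\log p})$, by result (T1). $\square$

## 7. The residuals

**Lemma 4.**

(a) $\liminf\Pr(\hat u\in\mathcal T)\ge1-C/R$, and $\sup_{\mathcal T}\|\tilde Xu\|=O_p(\sqrt{\bar D})$.

(b) $\|r\|^2/N\to\gamma\sigma^2$ in probability.

(c) Let the pairs $(\varepsilon_i,\varphi_i)$ be independent draws from a fixed square integrable law, independent of $(\Xi,G)$. Then $\varphi^{\mathrm T}r/N\to\gamma E(\varepsilon_1\varphi_1)$ in probability.

*Proof.* For $y$ as in lemma 3, we claim that, uniformly on $\mathcal T$,

$$\|y-\tilde Xu\|\ge(\|y\|^2+\|Au\|^2)^{1/2}-\sqrt\kappa\,\|Au\|-o_p(\sqrt{\bar D}). \tag{16}$$

By lemma 3 we may replace $\tilde X$ by $X^*$. Write the norm as a maximum over unit vectors, and condition on $y$ and the columns of $\Xi$ in $\mathcal I$. By result (T2), it suffices to prove the same lower bound for

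$$\|y-M\bar v(u)/\sqrt N\|-g^{\mathrm T}u_{\mathcal O}/\sqrt N.$$

Here $M$ consists of those columns and $-g'$, and $\bar v(u)=((Au_{\mathcal I})_{\mathcal I},\|u_{\mathcal O}\|)$.

By lemma 2, the set of vectors $\bar v(u)$ has width $o(\sqrt{N\bar D})$. Expanding the square and using result (T1), the first term is $(\|y\|^2+\|\bar v(u)\|^2)^{1/2}+o_p(\sqrt{\bar D})$. By inequality (12), the subtracted term is at most $\sqrt\kappa\|u_{\mathcal O}\|+o_p(\sqrt{\bar D})$. Since $\|u_{\mathcal O}\|\le\|\bar v(u)\|=\|Au\|+o(1)$, inequality (16) follows.

Now let $y$ be independent of $(\Xi,G)$ with $\|y\|^2/N\to\sigma_y^2>0$ in probability. For fixed $\theta\in[\frac12,2]$ put

$$\Psi(y,\theta)=\min_u\{\tfrac12\|y-\tilde Xu\|^2+\theta P(u)\}.$$

On the boundary of $\mathcal T$, inequality (10) and inequality (16) for the zero vector give

$$\tfrac12\|\tilde Xu\|^2+\theta P(u)\ge cR^2\bar D-o_p(\bar D).$$

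This step uses $\kappa<1$. By result (T1) and lemma 2, the conditional mean of $\sup_{\mathcal T}|y^{\mathrm T}\tilde Xu|$ is at most $CR\bar D\|y\|/\sqrt N$. So, with probability at least $1-C/R-o(1)$, the objective is larger on the whole boundary than at 0. By convexity every minimizer then lies in $\mathcal T$. Result (T1) also bounds $\sup_{\mathcal T}\|\tilde Xu\|$, which proves part (a).

We next show that

$$\Psi(y,\theta)/N\to\gamma\sigma_y^2/2\quad\text{in probability.} \tag{17}$$

The lower bound follows from inequalities (10) and (16) on letting $R\to\infty$, because

$$\min_{x\ge0}\{(\|y\|^2+x^2)^{1/2}-\sqrt\kappa x\}=\sqrt\gamma\|y\|.$$

If $\kappa=0$, the choice $u=0$ gives the upper bound.

Suppose that $\kappa>0$. Put $d_k'=\min(d_k/2,L^{-1/2})$ and $\vartheta=\sigma_y/\sqrt\gamma$. Let $\mathcal C$ consist of the vectors supported on $\mathcal O$ that satisfy

$$-d_k'\le u_1\le\dots\le u_{\nu-1}\le0=u_\nu=\dots=u_m$$

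to the right of each upward jump, in the labelling of lemma 2, and the reflected conditions on the other sides of jumps. Let $u^\circ$ equal $s_kd_k'$ on the left half of layer $k$, $-s_kd_k'$ on the right half, and 0 on $\mathcal O$. Then $\|u^\circ\|^2\le2K$, so $\|X^*u^\circ\|=o_p(\sqrt N)$.

Take $u\in\mathcal C$ with $\|u\|\le\vartheta\sqrt N$. Then $b+u^\circ+u$ has the same total variation as $b$, and $Q(u^\circ+u)=0$. Hence $P(u^\circ+u)=o(N)$, and $u^\circ+u\in\mathcal T$ if $R$ is large. By lemma 3 it suffices to bound the minimum of $\|y-Gu\|$ over these $u$. The convex case of result (T2) replaces this norm by

$$\Big(\big\|y+\|u\|g'/\sqrt N\big\|-g^{\mathrm T}u/\sqrt N\Big)_+.$$

Let $f$ be the projection of $g$ on $\mathcal C/\vartheta$. It consists of clipped isotonic fits, so equations (11) and (9) give

$$E\|f\|^2=\sum_k\log(\nu d_k'^2)+O(K)=D+o(N).$$

As $\|f\|$ is 1-Lipschitz, $\|f\|^2/N\to\kappa$ in probability. Also $g^{\mathrm T}f\ge\|f\|^2$, because $0\in\mathcal C$. At $u=\vartheta f$, the auxiliary objective divided by $\sqrt N$ is at most

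$$(\sigma_y^2+\vartheta^2\kappa)^{1/2}-\vartheta\kappa+o_p(1)=\sigma_y\sqrt\gamma+o_p(1).$$

This proves expression (17).

We have $\Psi(\varepsilon,\theta)\le\Psi(\varepsilon,1)+(\theta-1)P(\hat u)$. Taking $\theta=\frac12$ and $\theta=2$ gives $P(\hat u)=o_p(N)$, and part (b) follows. The function $\Psi(\cdot,1)$ is convex with gradient $r$ at $\varepsilon$, so

$$t\varphi^{\mathrm T}r\le\Psi(\varepsilon+t\varphi,1)-\Psi(\varepsilon,1).$$

Apply expression (17) and let $t\to0$ from both sides to obtain part (c). $\square$

Proposition 1 does not involve $R$, and $R$ can be arbitrarily large. We may therefore argue from now on within the event $\hat u\in\mathcal T$.

## 8. The adjusted scores

### 8.1. Leaving out a direction

We remove a Gaussian direction from the design and apply Stein's formula, in the spirit of El Karoui *et al.* (2013) and Bellec and Zhang (2023). To do without strong convexity, we replace the removed direction by an artificial observation and track only the residuals.

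Let $\Gamma$ be a fixed matrix with orthonormal columns supported on $\mathcal O$. Put $Z=G\Gamma$ and $X^\circ=X^*-Z\Gamma^{\mathrm T}$. Then $Z$, $X^\circ$ and $\varepsilon$ are independent. Define $\rho_\Gamma(y,t)=y-X^\circ u$, where $u$ minimizes

$$\tfrac12\|y-X^\circ u\|^2+\tfrac12\|t-\Gamma^{\mathrm T}u\|^2+P(u)\qquad\text{over }\mathcal T. \tag{18}$$

Residuals of convex penalized least squares are unique and are 1-Lipschitz in the response. So $\rho_\Gamma$ is 1-Lipschitz in $(y,t)$. Comparison with $u=0$ and inequality (10) give $\|\rho_\Gamma(0,0)\|\le\sqrt N$ for large $N$.

Let $u^*$ minimize $V^*(u)=\frac12\|\varepsilon-X^*u\|^2+P(u)$ over $\mathcal T$, with residual $r^*$. Put $\hat w=\Gamma^{\mathrm T}\hat u$ and $\hat t=\hat w+Z^{\mathrm T}r^*$. Then, uniformly in $\Gamma$,

$$\|r^*-r\|+\|\rho_\Gamma(\varepsilon-Z\hat w,\hat t)-r\|=o_p(1). \tag{19}$$

To prove this, write

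$$V^*(u)-V^*(u^*)=\tfrac12\|X^*(u-u^*)\|^2+B(u),$$

where $B(u)=P(u)-P(u^*)-r^{*\mathrm T}X^*(u-u^*)$ is non-negative on $\mathcal T$ by optimality. Lemmas 3 and 4 give $\sup_{\mathcal T}|V^*-V_N|=o_p(1)$. So both terms are $o_p(1)$ at $\hat u$, and $\|r^*-r\|=o_p(1)$.

At $(y,t)=(r^*+X^\circ\hat u,\hat t)$, criterion (18) minus its value at $\hat u$ equals

$$\tfrac12\|X^\circ(u-\hat u)\|^2+\tfrac12\|\Gamma^{\mathrm T}(u-\hat u)\|^2+B(u)-B(\hat u).$$

This is non-positive at the minimizer, so $\|\rho_\Gamma(y,\hat t)-r^*\|^2\le2B(\hat u)$. Finally $y-(\varepsilon-Z\hat w)=X^*(\hat u-u^*)$, and equation (19) follows.

**Lemma 5.** Suppose that the errors have an almost everywhere continuous density. Let $e$ range over a deterministic family of at most $N^C$ unit vectors supported on $\mathcal O$. Take $\Gamma=e$ and put $Y_e=Z^{\mathrm T}\rho_e(\varepsilon,0)$. Then, uniformly in $e$,

$$Z^{\mathrm T}r+\gamma\hat w=Y_e+o_p(1)\,(1+|\hat w|+|Z^{\mathrm T}r|). \tag{20}$$

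*Proof.* Fix $\eta\in(0,1)$; constants in this proof may depend on it. The lower dyadic step approximations of the density increase to it almost everywhere. So, apart from mass at most $\eta$, the error law is a finite mixture of uniform laws. We can therefore write

$$\varepsilon_i=\alpha_i+\varsigma_i\Phi(g_i),$$

where $\Phi$ is the normal distribution function. The pairs $(\alpha_i,\varsigma_i)$ are independent and identically distributed, and independent of $g$. The $\varsigma_i\ge0$ take finitely many values, and $\Pr(\varsigma_i=0)\le\eta$.

Choose a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $E\chi(g_1)\ge1-\eta$. Put $\bar\chi=\chi/\Phi'$. When $\varsigma_i>0$ set

$$\varphi_i=\{g_i\bar\chi(g_i)-\bar\chi'(g_i)\}/\varsigma_i,\qquad\pi_i=\chi(g_i),$$

and otherwise set both to 0. The $\varphi_i$ are bounded, and integration by parts gives $E(\varepsilon_1\varphi_1)=E\pi_1\in[1-2\eta,1]$. We work on the event

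$$\|\alpha\|\le N^{0.6},\qquad\sum_i(1-\pi_i)\le3\eta N,\qquad\max_e\|Z\|\le2,$$

whose probability tends to 1.

Fix $e$ and numbers $|w|,|t|\le N^{0.6}$ with $w\neq0$. Write $\rho=\rho_e(\varepsilon-wZ,t)$ and $\bar\rho(y)=E_Z\,\rho_e(y-wZ,t)$. The map $\bar\rho$ is smooth, 1-Lipschitz and independent of $(\alpha,\varsigma,g)$. Each of the following three bounds fails on our event with probability smaller than any power of $1/N$, uniformly in $(e,w,t)$:

$$|Z^{\mathrm T}\rho-Y_e+(w/N)\operatorname{div}\bar\rho(\varepsilon)|\le N^{-1/4}(|w|+|t|),$$

$$|\varphi^{\mathrm T}\bar\rho(\varepsilon)-\operatorname{div}\bar\rho(\varepsilon)|\le3\eta N+N^{3/4},$$

$$|\varphi^{\mathrm T}\rho-\varphi^{\mathrm T}\bar\rho(\varepsilon)|\le N^{3/4}.$$

All three follow from result (T4) and Markov's inequality with large $q$, as we now check.

For the first, Stein's formula shows that the expression has mean 0 over $Z$. Its gradient in $\sqrt NZ$ has norm at most $(2|w|\|Z\|+|t|)/\sqrt N$.

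For the second, condition on $(\alpha,\varsigma,X^\circ)$ and take $f_i(g)=\bar\chi(g_i)\bar\rho_i(\varepsilon)/\varsigma_i$, or 0 if $\varsigma_i=0$. Then $\|f\|+\|\nabla f\|_{\mathrm F}\le CN^{0.6}$ and

$$g^{\mathrm T}f-\operatorname{div}f=\varphi^{\mathrm T}\bar\rho(\varepsilon)-\sum_i\pi_i\,\partial_i\bar\rho_i(\varepsilon).$$

Since $|\partial_i\bar\rho_i|\le1$, replacing every $\pi_i$ by 1 costs at most $3\eta N$.

For the third, the expression has mean 0 over $Z$ and is $C|w|$-Lipschitz in $\sqrt NZ$.

Combine the bounds, and take a union over $e$ and a grid of values of $(w,t)$ with mesh $N^{-2}$. The Lipschitz property of $\rho_e$ extends the result off the grid. With probability tending to 1,

$$|Z^{\mathrm T}\rho-Y_e+(w/N)\varphi^{\mathrm T}\rho|\le4\eta(|w|+|t|)+N^{-1}$$

for all $e$ and all $|w|,|t|\le N^{0.6}$.

Since $\hat w$ and $\hat t$ are uniformly $O_p(\sqrt N)$, we may substitute them. Equation (19) then replaces $\rho$ by $r$. By lemma 4, $\varphi^{\mathrm T}r/N$ is within $2\eta+o_p(1)$ of $\gamma$. As $\eta$ is arbitrary, equation (20) follows. $\square$

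### 8.2. Proof of proposition 1

For an interval $J\subset\mathcal O$ in one of the chosen blocks, put

$$x(J)=n^{-1/2}1_J^{\mathrm T}G^{\mathrm T}r,\qquad U(J)=n^{-1/2}1_J^{\mathrm T}\hat u.$$

By equation (14) and lemma 4, replacing $\tilde X$ by $G$ changes any interval sum of $\tilde X^{\mathrm T}r$ within a block by $O_p(H^{4.5})=o_p(\sqrt n)$. Sums of $\hat u$ within a layer are $O(\sqrt{L\bar D})=o(\sqrt n)$. It therefore suffices to study $x(J)+\gamma U(J)$ over initial intervals of the outer part of each block. Equation (7) also shows that $|x(J)|\le C+o_p(1)$ uniformly.

*Case 1: $H=o(\sqrt N)$.* Here $\gamma=1$. The vectors $v(u)/\sqrt H\pm1_J/\sqrt n$, with $u\in\mathcal T$, form a bounded set of width $O(\sqrt H)$. Apply result (T1) to the matrix that has the columns of $\Xi$ in $\mathcal I$ and those of $\sqrt NG$ in $\mathcal O$. Polarization gives, uniformly in $J$,

$$n^{-1/2}(G1_J)^{\mathrm T}X^*\hat u=U(J)+O_p(H/\sqrt N),$$

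and also $\|G1_J\|=O_p(\sqrt n)$. By equation (13), $x(J)+U(J)=n^{-1/2}1_J^{\mathrm T}G^{\mathrm T}\varepsilon+o_p(1)$. Given $\varepsilon$, the outer entries of $G^{\mathrm T}\varepsilon$ are independent $\mathcal N(0,\|\varepsilon\|^2/N)$, and the claim follows.

*Case 2: the errors have an almost everywhere continuous density.* Split the outer part of each chosen block into $\lceil N^{1/8}\rceil$ *cells*, and each cell into $N^2$ *pieces*. Make the lengths as equal as possible and discard empty parts. Each cell has length $o(n)$ and at least $cnN^{-1/8}$. A proper subinterval of a cell has length $O(nN^{-1/8})$, and a proper subinterval of a piece has length $O(n/N^2)$.

Apply lemma 5 to $e=1_J/\sqrt{|J|}$, where $J$ runs over unions of consecutive pieces in a block. Put $Y(J)=\sqrt{|J|/n}\,Y_e$. Since $x(J)$ is bounded and $\gamma>0$, we obtain, uniformly and with probability tending to 1,

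$$|U(J)|\le C\{1+|Y(J)|\},\qquad x(J)+\gamma U(J)=Y(J)+o_p(1)\{1+|Y(J)|\}. \tag{21}$$

Given $(X^\circ,\varepsilon)$, the variable $Y_e$ is centred normal with standard deviation at most $1+\|\varepsilon\|/\sqrt N$. Hence $\max_e|Y_e|=O_p(\sqrt{\log N})$. In particular, $x(J)+\gamma U(J)=o_p(1)$ uniformly over unions of consecutive pieces that lie properly inside a cell.

For proper initial intervals $J$ of pieces, Lévy's maximal inequality and the $\chi^2$ tail bound give $\max_J\|G1_J\|=O_p(\sqrt n/N)$. Since $\|r\|+\|\hat u\|=O_p(\sqrt N)$, both $x(J)$ and $U(J)$ are uniformly $o_p(1)$. It remains to treat unions of whole cells.

Let $\Gamma$ have as its $O(N^{1/8})$ columns the normalized indicators of all the cells, and put $r^\circ=\rho_\Gamma(\varepsilon,0)$. Let $e$ now range over the normalized indicators of unions of consecutive cells in a block. By expression (21),

$$|e^{\mathrm T}\hat u|+|(Ge)^{\mathrm T}r|=O_p(N^{1/16}\sqrt{\log N}).$$

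The operator norm of $G\Gamma$ is $O_p(1)$. Equation (19) and the Lipschitz property therefore give

$$\|r^\circ-r\|+\max_e\|\rho_e(\varepsilon,0)-r\|=O_p(N^{1/8}\sqrt{\log N}). \tag{22}$$

Each $e$ lies in the column space of $\Gamma$, so $Ge$ is independent of the pair $(\rho_e(\varepsilon,0),r^\circ)$. Given this pair, $Y_e-(Ge)^{\mathrm T}r^\circ$ is centred normal with variance $\|\rho_e(\varepsilon,0)-r^\circ\|^2/N$. By equation (22), uniformly over unions of consecutive cells,

$$Y(J)=n^{-1/2}1_J^{\mathrm T}G^{\mathrm T}r^\circ+o_p(1).$$

Finally, $r^\circ$ is independent of $G\Gamma$. Given $r^\circ$, the cell sums of $G^{\mathrm T}r^\circ$ are independent centred normal variables, within and across blocks, with variance $\|r^\circ\|^2/N$ per index. This variance tends to $\gamma\sigma^2$, by lemma 4 and equation (22). The scaled cell sums can thus be realized as increments of independent Brownian motions, times a factor tending to 1, on grids whose mesh tends to 0. In particular $\max_J|Y(J)|=O_p(1)$ over unions of consecutive cells, and expression (21) completes the proof. $\square$

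## 9. Discussion

Theorem 1 shows that the cost of dimension depends on the strength of the signal. Take $K$ fixed and errors with an almost everywhere continuous density. For jumps of fixed size, $\kappa=\lim K\log(p)/N$, and exponentially many features change the limit law. For jumps of order $p^{-1/2}$, as arise when the signal-to-noise ratio is bounded, $m_k\asymp\min(p,N)$. Then $\kappa=0$, and the theorem applies to every $p\to\infty$ with $\log\log p=o(N)$.

The result concerns long blocks of comparable length and short range dependent random features. It does not contain the fixed $p$ theorem, which allows a deterministic design with any non-singular limiting covariance. We have not tried to optimize the exponent $1/12$ in condition (C). The density assumption enters only through lemma 5, and we do not know whether it is needed.

Corollary 1 shows that condition (E) cannot be weakened to $\kappa\le1$, but we have not described the estimate in general when $\kappa\ge1$. Strongly dependent features, which are common in spectroscopy, also remain to be treated.
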